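\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,paralist}
\usepackage[margin=1in]{geometry}

\newcommand{\mbf}{\mathbf}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathrm P}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{\textsc{\large Consistent Estimation of Approximate Factor Models\\ from Ergodic Time Series:\\ Necessary and Sufficient Conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary panel has an approximate factor representation as soon as $r$ eigenvalues of its covariance matrix diverge and the others stay bounded. We study when this representation can be estimated from $T$ observations of the first $n$ series, with finite variances only and no rate for the decay of serial dependence. If the panel is ergodic, the factors are pervasive, and $r$ is known, then Principal Component Analysis (PCA) on a data-selected number of series is almost surely consistent, however $n$ and $T$ diverge. In the same setting PCA on all series can fail, as can every estimator that ignores their order, and an unknown $r$ cannot be estimated. If the infinite panel is strongly mixing, at any rate, a randomized rule estimates the number of pervasive factors and, when $r$ is known, recovers arbitrarily weak factors. Finally, we consider any model defined by upper bounds on the bounded eigenvalues and sublinear lower bounds on the diverging ones. Both under ergodicity and under mixing, we give a necessary and sufficient condition for the common component of each series to be consistently estimable.
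\end{abstract}

\section{Introduction}

Let $\{x_{it},\,i\in\mathbb N,\,t\in\mathbb Z\}$ be an infinite panel of zero-mean stationary time series, of which we observe the first $n$ over $T$ periods. Denote by $\mu_j(m)$ the $j$th largest eigenvalue of the covariance matrix of the first $m$ series. By the theorem of \citet{CR83}, the eigengap
\begin{equation}\label{eq:gap}
\lim_{m\to\infty}\mu_r(m)=\infty,\qquad M:=\sup_{m\in\mathbb N}\mu_{r+1}(m)<\infty,
\end{equation}
is all that is needed to write
\begin{equation}\label{eq:model}
x_{it}=\bm\lambda_i'\mbf F_t+e_{it},\qquad i\in\mathbb N,\quad t\in\mathbb Z,
\end{equation}
with $r$ factors $\mbf F_t$, weakly correlated idiosyncratic components $e_{it}$, and uniquely determined common components $C_{it}:=\bm\lambda_i'\mbf F_t$. For this reason \eqref{eq:model} is regarded as a general representation of a large stationary panel \citep[Section 4]{B22}.

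The estimation theory asks for much more than the representation does. The classical results on Principal Component Analysis (PCA) bound fourth-order dependence uniformly over the cross-section \citep{SW02,BN02,Bai03,FGLR09}. \citet{B22} reviews these conditions and streamlines them. Other work allows for weaker factors \citep{BN23,CY24,FYZ24}, long memory \citep{AHT26}, or heavy tails \citep{CYC26}. To our knowledge, no available estimator is known to be consistent for every ergodic panel with pervasive factors, even when $r$ is given.

Two questions are thus left open. The first concerns the double limit. Ergodicity makes PCA consistent if first $T\to\infty$ and then $n\to\infty$. Hence PCA is consistent along some path $n=n_T$, which is also the kind of result obtained by \citet{FHLR00} for dynamic factors. That path depends on the unknown law of the panel, and it is not clear whether the data can find it.

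The second question concerns necessity. One may know the number of factors, the order at which $\mu_r(m)$ diverges, a bound on $M$, or that the panel is mixing. Which combinations are needed for \emph{some} consistent estimator to exist? The negative results of \citet{O12} and \citet{Z19} let the model change with the sample size. They do not settle the matter for one fixed infinite panel, which is the setting of the representation theorem.

\paragraph{Contributions and outline.} We answer both questions, assuming no moments beyond the second. Sections \ref{sec:est}--\ref{sec:id} give the estimators, the assumptions, and the representation. The results are the following.\medskip

\noindent\textit{Ergodic panels.} Section \ref{sec:erg} shows that the data can find the path. For known $r$ and pervasive factors it is enough to apply PCA to the first $m$ series, where $m\le n$ minimizes $(1+\wh\mu_{r+1}(m))/m$ and $\wh\mu_{r+1}(m)$ is the sample eigenvalue. This estimator is almost surely consistent for every ergodic panel, with no relation between $n$ and $T$. Weaker factors are covered if either their order or a bound on $M$ is known.\medskip

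\noindent\textit{Limits of ergodicity.} Section \ref{sec:neg} shows that, along any given path, PCA on all series can be asymptotically orthogonal to a single pervasive factor. No estimator that treats the series symmetrically is consistent for all ergodic panels with one pervasive factor. No estimator at all can distinguish one pervasive factor from two.\medskip

\noindent\textit{Mixing panels.} Section \ref{sec:mix} assumes that the infinite panel is strongly mixing, at an unknown and arbitrarily slow rate. A majority vote among sub-periods then reproduces the eigengap. It yields the number of pervasive factors and, for known $r$, consistency under \eqref{eq:gap} alone.\medskip

\noindent\textit{Necessary and sufficient conditions.} Section \ref{sec:iff} treats all models defined by upper bounds on $M$ and sublinear lower bounds on $\mu_r(m)$, and characterizes those in which the common components are estimable. As a special case, consider three pieces of information: the value of $r$; the location of the gap, that is, the order of $\mu_r(m)$ or a bound on $M$; and strong mixing. For ergodic panels \emph{any two of them suffice, and no single one does}.\medskip

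\noindent\textit{Inference.} Section \ref{sec:inf} gives a variant for pervasive factors which coincides with ordinary PCA, with probability tending to one, under the assumptions of \citet{Bai03}.\medskip

\noindent\textit{Proofs.} Proofs not given in the text are in Appendices \ref{app:main} and \ref{app:aux}. Several devices are adapted from other areas. Building a fixed process which imitates other processes at infinitely many sample sizes is a standard method in the statistics of ergodic processes \citep{OW90,AN98}; see also \citet{DP94} for the independent case. The difference between a known and an unknown finite bound appears in density estimation in \citet{NMK98}. Voting across blocks goes back to the median of means \citep{NY83}, and averaging over window lengths is used in universal forecasting \citep{MYA97}. That additional series may harm PCA was documented by \citet{BoN06}, and that persistence may create spurious factors was shown by \citet{OW21} for integrated data.

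\paragraph{Notation.} We use $\Vert\cdot\Vert$ for the Euclidean and spectral norms and $\Vert\cdot\Vert_F$ for the Frobenius norm. The $j$th largest eigenvalue of a symmetric matrix $\bm A$ is $\mu_j(\bm A)$, set to zero if $j$ exceeds its size, and $\succeq$ is the positive semidefinite order. By $n,T\to\infty$ we mean $\min(n,T)\to\infty$. A \emph{path} is a sequence of integers $n_T\to\infty$. A \emph{random sign} takes the values $\pm1$ with equal probability. We set $d(a,b):=\min(1,|a-b|)$. Ties are broken by any measurable rule, and estimators may use auxiliary random numbers independent of the data.

\section{Estimation via Principal Component Analysis on a sub-panel}\label{sec:est}

Let $\mbf x_t:=(x_{it})_{i\in\mathbb N}$. The first $m$ series satisfy $\mbf x_{mt}=\bm\Lambda_m\mbf F_t+\bm e_{mt}$. Stacking $t=1,\ldots,T$ gives the $T\times m$ matrix $\bm X_m=\bm F\bm\Lambda_m'+\bm E_m$. Put
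\[
\bm\Gamma_m:=\E[\mbf x_{mt}\mbf x_{mt}'],\qquad \wh\mu_j(m):=\mu_j(T^{-1}\bm X_m'\bm X_m).
\]
By interlacing, $\mu_j(m)$ and $\wh\mu_j(m)$ are non-decreasing in $m$.

Given $r<T$ and a number of series $\wh m\le n$, let $\wh{\bm F}=(\wh{\mbf F}_1\cdots\wh{\mbf F}_T)'$ be $\sqrt T$ times the matrix of the $r$ leading normalized eigenvectors of $\bm X_{\wh m}\bm X_{\wh m}'$. For every $i\le n$, let
\begin{equation}\label{eq:pc}
\wh{\bm\lambda}_i:=\frac1T\sum_{t=1}^T\wh{\mbf F}_tx_{it},\qquad \wh C_{it}:=\wh{\bm\lambda}_i'\wh{\mbf F}_t.
\end{equation}
Ordinary PCA corresponds to $\wh m=n$. We consider three other choices.

\paragraph{Approach R1: known order of the factors.} Given a positive non-decreasing sequence $b_m\to\infty$, let $\wh m$ attain
\[
\wh\delta:=\min_{1\le m\le n}\frac{1+\wh\mu_{r+1}(m)}{b_m}.
\]
For pervasive factors we take $b_m=m$.

\paragraph{Approach R2: known idiosyncratic bound.} Given $K>0$, let $\wh m:=\max\{m\le n:\wh\mu_{r+1}(m)\le K\}$.

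\paragraph{Approach R3: majority vote.} Let $h:=\lfloor\sqrt T\rfloor$ and divide the first $h^2$ dates into $h$ consecutive blocks of length $h$. Let $\wh\gamma^{(j)}_{ik}$ be the average of $x_{it}x_{kt}$ over block $j$. Draw one number $\upsilon$ uniformly on $(0,1)$ and round these averages to
\[
\wt\gamma^{(j)}_{ik}:=2^{-i-k}\big\lfloor 2^{i+k}\,\wh\gamma^{(j)}_{ik}+\upsilon\big\rfloor .
\]
The corresponding $m\times m$ matrices $\wh{\bm\Gamma}^{(j)}_m$ and $\wt{\bm\Gamma}^{(j)}_m$ satisfy
\begin{equation}\label{eq:round}
\Vert\wt{\bm\Gamma}^{(j)}_m-\wh{\bm\Gamma}^{(j)}_m\Vert\le\Big(\sum_{i,k\ge1}4^{-i-k}\Big)^{1/2}=\frac13 .
\end{equation}
Let $\wt m$ be the largest $m\le n$ for which more than half of the blocks give the same matrix $\wt{\bm\Gamma}^{(j)}_m$, and call that matrix $\wt{\bm\Gamma}$. If there is no such $m$, set $\wt m:=1$ and $\wt{\bm\Gamma}:=0$. Up to this point $r$ is not used. Finally, apply R2 with $K:=\mu_{r+1}(\wt{\bm\Gamma})+2$.

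The rounding is very fine, so $\wt m$ will typically be small. We use R3 to establish what is possible and do not propose it for empirical work in this form.

\section{Assumptions}\label{sec:ass}

All assumptions concern the observable infinite panel, whose law does not change with $n$ or $T$.

\begin{ass}[\textsc{ergodicity}]\label{ass:erg}
The process $\{\mbf x_t,\,t\in\mathbb Z\}$ is strictly stationary and ergodic, with $\E[x_{it}]=0$ and $\E[x_{it}^2]<\infty$ for every $i\in\mathbb N$.
\end{ass}

\begin{ass}[\textsc{eigengap}]\label{ass:gap}
Condition \eqref{eq:gap} holds for some integer $r\ge1$.
\end{ass}

Assumption \ref{ass:erg} gives $\wh\mu_j(m)\to\mu_j(m)$ almost surely for each fixed $m$, with no rate and no uniformity in $m$. Assumption \ref{ass:gap} lets $\mu_r(m)$ diverge arbitrarily slowly. We call the factors \emph{pervasive} if $\liminf_m\mu_r(m)/m>0$. We do not require distinct eigenvalues, bounded loadings, or independence between factors and idiosyncratic components.

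The last assumption is made only where stated.

\begin{ass}[\textsc{strong mixing}]\label{ass:mix}
As $h\to\infty$, $\alpha(h):=\sup|\Pp(A\cap B)-\Pp(A)\Pp(B)|\to0$, the supremum being over $A\in\sigma(\mbf x_t,\,t\le0)$ and $B\in\sigma(\mbf x_t,\,t\ge h)$.
\end{ass}

The two $\sigma$-fields are generated by all the series. Section \ref{sec:neg} shows that mixing of each finite sub-panel is not a substitute.

\section{Identification of the common component}\label{sec:id}

Let $\bm\Gamma^e_m:=\E[\bm e_{mt}\bm e_{mt}']$ and let $\ell_m$ be the smallest eigenvalue of $\bm\Lambda_m'\bm\Lambda_m$, which is non-decreasing in $m$. We need the following form of the known representation theorem \citep{CR83,GBRD23}. A short proof is included in Appendix \ref{app:rep}.

\begin{prop}\label{prop:rep}
Under Assumptions \ref{ass:erg} and \ref{ass:gap}, \eqref{eq:model} holds with $\mbf F_t$ a fixed measurable function of $\mbf x_t$, $\E[\mbf F_t\mbf F_t']=\mbf I_r$, $\E[\mbf F_te_{it}]=\mbf 0$, and
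\[
\Vert\bm\Gamma^e_m\Vert\le M,\qquad \mu_r(m)-M\le\ell_m\le\mu_r(m).
\]
Consider any other decomposition with finitely many orthonormal factors, uncorrelated with the remainder, for which $\sup_m\Vert\bm\Gamma_m^e\Vert<\infty$ and $\ell_m\to\infty$. It has the same number of factors and the same common components.
\end{prop}

Conversely, by Weyl's inequality, any such decomposition implies Assumption \ref{ass:gap} with $M\le\sup_m\Vert\bm\Gamma^e_m\Vert$. This is how we read off $r$ and $C_{it}$ in the examples below.

Let $\wh{\mbf H}:=T^{-1}\bm F'\wh{\bm F}$. We call the estimators of Section \ref{sec:est} \emph{consistent}, almost surely or in probability, if in that sense, as $n,T\to\infty$, we have $\wh{\mbf H}\wh{\mbf H}'\to\mbf I_r$ and, for every fixed $i$,
\begin{equation}\label{eq:cons}
\frac1T\sum_{t=1}^T\Vert\wh{\mbf F}_t-\wh{\mbf H}^{-1}\mbf F_t\Vert^2\to0,\qquad
\wh{\bm\lambda}_i-\wh{\mbf H}'\bm\lambda_i\to\mbf 0,\qquad
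\frac1T\sum_{t=1}^T(\wh C_{it}-C_{it})^2\to0 .
\end{equation}

\section{Consistent estimation in ergodic panels}\label{sec:erg}

Serial dependence can add spurious factors to a sample, but it cannot hide the true ones. Indeed, $\mbf F_t$ is close to a deterministic average of the series, and the time average of the squared error is controlled by its mean, whatever the dependence. The next result makes this uniform over sub-panels (see Appendix \ref{app:unif} for a proof). Let $\wh{\bm P}_m$ be the projection on the $r$ leading eigenvectors of $\bm X_m\bm X_m'$, and let $\Delta_m:=T^{-1}\Vert(\mbf I_T-\wh{\bm P}_m)\bm F\Vert_F^2$.

\begin{prop}\label{prop:unif}
Under Assumptions \ref{ass:erg} and \ref{ass:gap}:
\begin{compactenum}[(a)]
\item for each $v\ge1$ there is a non-negative stationary ergodic sequence with mean at most $4rM/v$, whose average $Z_T(v)$ over $t=1,\ldots,T$ satisfies
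\[
\Delta_m\le\frac{4r\,\wh\mu_{r+1}(m)}{\ell_m}+2Z_T(v)\quad\text{for all $m$ such that $\ell_m\ge v$};
\]
\item if a data-dependent $\wh m$ satisfies $\wh m\to\infty$ and $\wh\mu_{r+1}(\wh m)/\mu_r(\wh m)\to0$, almost surely or in probability, then the estimators are consistent in the same sense.
\end{compactenum}
\end{prop}

\begin{theorem}\label{th:erg}
Under Assumptions \ref{ass:erg} and \ref{ass:gap}, with $r$ known, as $n,T\to\infty$:
\begin{compactenum}[(a)]
\item if $\liminf_m\mu_r(m)/b_m>0$, approach R1 is almost surely consistent;
\item if $K>M$, approach R2 is almost surely consistent;
\item in case (a), if $\wh\delta=O_{\Pp}(\delta_{nT})$ for a deterministic positive $\delta_{nT}\to0$, then
$T^{-1}\sum_{t=1}^T\Vert\wh{\mbf F}_t-\wh{\mbf H}^{-1}\mbf F_t\Vert^2=O_{\Pp}(\delta_{nT})$.
\end{compactenum}
\end{theorem}

\paragraph{Proof.} For part (a), fix $m$. Whenever $n\ge m$ we have $\wh\delta\le(1+\wh\mu_{r+1}(m))/b_m$. The right-hand side does not depend on $n$, and converges almost surely to a limit not exceeding $(1+M)/b_m$. Since $m$ is arbitrary, $\wh\delta\to0$ almost surely. Then $b_{\wh m}\ge1/\wh\delta$ gives $\wh m\to\infty$, and
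\[
\frac{\wh\mu_{r+1}(\wh m)}{\mu_r(\wh m)}\le\wh\delta\,\frac{b_{\wh m}}{\mu_r(\wh m)}\to0 .
\]
So Proposition \ref{prop:unif}(b) applies.

For part (b), each fixed $m$ eventually satisfies $\wh\mu_{r+1}(m)\le K$, almost surely. Hence $\wh m\to\infty$, while $\wh\mu_{r+1}(\wh m)\le K$ by construction. Again Proposition \ref{prop:unif}(b) applies.

For part (c), take $\kappa>0$ such that $\ell_m\ge\kappa b_m$ for all large $m$, and fix $B>0$. On the event $\wh\delta\le B\delta_{nT}$ we have $b_{\wh m}\ge1/(B\delta_{nT})$. Thus, for large $n$ and $T$, $\ell_{\wh m}\ge v:=\kappa/(B\delta_{nT})\ge1$. Proposition \ref{prop:unif}(a) gives $\Delta_{\wh m}\le4rB\delta_{nT}/\kappa+2Z_T(v)$, where $\E[Z_T(v)]\le4rMB\delta_{nT}/\kappa$. Hence $\Delta_{\wh m}=O_{\Pp}(\delta_{nT})$, and we conclude by \eqref{eq:FH} in Appendix \ref{app:unif}. $\Box$\medskip

Since $\wh\mu_{r+1}(m)\le T^{-1}\Vert\bm E_m\Vert^2$, for pervasive factors and $b_m=m$ we have
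\[
\wh\delta\le\min_{m\le n}\Big\{\frac1m+\frac{\Vert\bm E_m\Vert^2}{mT}\Big\}.
\]
So R1 attains the best of these bounds without being told where it occurs, and adding series can only lower the bound. If $\Vert\bm E_n\Vert^2=O_{\Pp}(n+T)$, part (c) gives the usual rate $n^{-1}+T^{-1}$.

\section{The limits of ergodicity}\label{sec:neg}

Theorem \ref{th:erg} discards series, uses their order, and takes $r$ as given. We now show that these features cannot be dispensed with, even for very regular panels.

Let $\mathcal E_r$ be the class of panels that satisfy Assumptions \ref{ass:erg} and \ref{ass:gap} with $r$ factors, $|x_{it}|\le3$, $m^{-1}\bm\Lambda_m'\bm\Lambda_m\to\mbf I_r$, and $\bm\Gamma^e_m$ diagonal, and in which every finite set of series is $L$-dependent for some finite $L$. These are exact factor models with pervasive factors (see Appendix \ref{app:neg} for a proof of the next result).

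\begin{theorem}\label{th:neg}
Let $n=n_T$ be any path.
\begin{compactenum}[(a)]
\item There is a panel in $\mathcal E_1$ for which PCA on all $n$ series gives $T^{-1}\wh{\bm F}'\bm F\to0$ in probability.
\item Let $\wh{\bm f}\in\mathbb R^T$, with $\Vert\wh{\bm f}\Vert^2=T$, be any estimator which is unchanged, up to sign, when the columns of $\bm X_n$ are permuted. There is a panel in $\mathcal E_1$ for which $\liminf_T\E[(T^{-1}\wh{\bm f}'\bm F)^2]\le1/2$.
\item No estimator of the number of factors is consistent in probability for every panel in $\mathcal E_1\cup\mathcal E_2$.
\end{compactenum}
\end{theorem}

A consistent estimator would give the limit $1$ in part (b). Part (c) covers any method, including the criteria of \citet{BN02} and \citet{AH13}.

The examples use signs that change slowly. A \emph{sign process with memory} $L\in\mathbb N$ is
\[
\beta_t:=\mathrm{sign}(\zeta_t+\cdots+\zeta_{t-L+1}),\qquad \zeta_t\ \text{i.i.d. }\mathcal N(0,1).
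\]
Each $\beta_t$ is a random sign, and
\begin{equation}\label{eq:slow}
\Pp(\beta_t\text{ is not constant on }t=1,\ldots,T)\le T\pi^{-1}\arccos(1-1/L),
\end{equation}
which vanishes as $L\to\infty$. The panel in part (a) is
\begin{equation}\label{eq:ex}
x_{it}=F_t+e_{it},\qquad e_{it}=2\beta_{it}g_t .
\end{equation}
Here $F_t$ and $g_t$ are i.i.d. random signs, the $\beta_{it}$ are sign processes whose memories grow quickly with $i$, and all these processes are independent. In the population $g_t$ is not a factor. In any large sample, however, most $\beta_{it}$ have not yet changed sign, and they act as loadings on $g_t$.

Panel \eqref{eq:ex} also clarifies a condition in \citet{B22}. Its idiosyncratic components are bounded, pairwise independent, and independent of the factor. They are i.i.d. over $t$ for each $i$, and i.i.d. over $i$ for each $t$. Assumption 2(c-ii) of that paper, as printed, bounds the variance of $(n^{-1/2}\sum_ie_{is})(T^{-1/2}\sum_te_{jt})$ with the date $s$ held fixed. Here this variance is at most $48$ by the Cauchy--Schwarz inequality. So Assumptions 1--5 of that paper hold as printed, and yet PCA is inconsistent. The proofs there use the condition with $s$ tied to the summation index $t$. That is a different requirement, which \eqref{eq:ex} violates and which has to be assumed. Assumption C.5 of \citet{Bai03} also excludes \eqref{eq:ex}.

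\section{Consistent estimation in mixing panels}\label{sec:mix}

Without a mixing rate or higher moments, we have no error bound for the sample covariance matrix of a growing number of series. Approach R3 avoids the need for one. A matrix on which most blocks agree must have non-negligible probability, and such a matrix cannot be much larger than the expectation $\bm\Gamma_m$.

\begin{theorem}\label{th:mix}
Under Assumptions \ref{ass:erg} through \ref{ass:mix}, as $n,T\to\infty$:
\begin{compactenum}[(a)]
\item $\wt m\to\infty$ in probability and, with probability tending to one,
\[
\mu_r(\wt{\bm\Gamma})\ge\tfrac15\,\mu_r(\wt m),\qquad M-1\le\mu_{r+1}(\wt{\bm\Gamma})\le3M+1;
\]
\item if $r$ is known, approach R3 is consistent in probability;
\item if the factors are pervasive, the number of eigenvalues of $\wt{\bm\Gamma}$ exceeding $\wt m^{1/2}$ equals $r$ with probability tending to one.
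\end{compactenum}
\end{theorem}

\paragraph{Proof.} For almost every $\upsilon$, none of the numbers $2^{i+k}\E[x_{it}x_{kt}]+\upsilon$ is an integer. We condition on such a value, which is enough by dominated convergence. Part (a) is proved in four steps.

First, fix $m$. By ergodicity and the choice of $\upsilon$, the matrix $\wt{\bm\Gamma}^{(1)}_m$ equals the rounded version of $\bm\Gamma_m$ with probability tending to one. By stationarity and Markov's inequality, so do more than half of the matrices $\wt{\bm\Gamma}^{(j)}_m$. On this event $\wt m\ge m$. Since two majorities intersect, the upper-left $m\times m$ block of $\wt{\bm\Gamma}$ is then the rounded $\bm\Gamma_m$. Thus $\wt m\to\infty$ in probability. Taking $m>r$ with $\mu_{r+1}(m)\ge M-1/2$, interlacing and the rounding bound \eqref{eq:round} give $\mu_{r+1}(\wt{\bm\Gamma})\ge M-1$.

Second, for an $m\times m$ matrix $\bm u$ let $p(\bm u):=\Pp(\wt{\bm\Gamma}^{(1)}_m=\bm u)$, and call $\bm u$ \emph{likely} if $p(\bm u)\ge1/3$. We show that $\wt{\bm\Gamma}$ is likely with probability tending to one. Let $U_j$ be the first of $\wt{\bm\Gamma}^{(j)}_1,\ldots,\wt{\bm\Gamma}^{(j)}_n$ which is not likely, and set $U_j:=*$ if there is none. Then $U_j$ is a function of block $j$ with countably many values, and every value other than $*$ has probability less than $1/3$. Let $q_u$ and $\wh q_u$ be the probability of the value $u$ and its relative frequency in $U_1,\ldots,U_h$. If a majority exists and $\wt{\bm\Gamma}$ is not likely, all blocks in the majority share the same $U_j\ne*$. In that case $\sum_u(\wh q_u-q_u)^2>1/36$.

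To bound this sum, attach to the values $u$ independent random signs $\varepsilon_u$, independent of the data. Then
\[
\E\sum_u(\wh q_u-q_u)^2=\E\Big[\Big(\sum_u\varepsilon_u(\wh q_u-q_u)\Big)^2\Big]
=\E\Big[\mathrm{Var}\Big(\frac1h\sum_{j=1}^h\varepsilon_{U_j}\,\Big|\,\varepsilon\Big)\Big]\le\frac3h+4\alpha(h).
\]
Indeed, at most $3h$ ordered pairs of blocks are equal or adjacent. For any other pair, functions of the two blocks bounded by one have covariance at most $4\alpha(h)$ \citep{I62}. The claim follows from Markov's inequality.

Third, let $\bm u$ be likely and of size $m>r$. By \eqref{eq:round}, $\wh{\bm\Gamma}^{(1)}_m\succeq\bm u-\mbf I_m$ on an event of probability $p(\bm u)$, and $\wh{\bm\Gamma}^{(1)}_m\succeq\mbf 0$ elsewhere. Taking expectations gives $\bm\Gamma_m\succeq p(\bm u)(\bm u-\mbf I_m)$. Therefore $\mu_{r+1}(\bm u)\le3M+1$.

Fourth, let $\bm V:=\bm\Lambda_m(\bm\Lambda_m'\bm\Lambda_m)^{-1/2}$, and restrict $\bm X_m$, $\bm F$, and $\bm E_m$ to the first block. Since $\bm V$ has orthonormal columns and $\bm X_m\bm V=\bm F(\bm\Lambda_m'\bm\Lambda_m)^{1/2}+\bm E_m\bm V$,
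\[
\mu_r(\wh{\bm\Gamma}^{(1)}_m)^{1/2}\ge\ell_m^{1/2}\,\mu_r(h^{-1}\bm F'\bm F)^{1/2}-h^{-1/2}\Vert\bm E_m\bm V\Vert_F .
\]
For large $h$, ergodicity gives $\mu_r(h^{-1}\bm F'\bm F)^{1/2}\ge3/4$ with probability at least $9/10$. Moreover,
\[
\Pp\big(h^{-1}\Vert\bm E_m\bm V\Vert_F^2>\ell_m/16\big)\le16rM/\ell_m\le1/10
\]
for all $m$ above a threshold that does not depend on $h$. So $\mu_r(\wh{\bm\Gamma}^{(1)}_m)\ge\ell_m/4$ on an event of probability at least $4/5$. If $\bm u$ is likely, this event meets $\{\wt{\bm\Gamma}^{(1)}_m=\bm u\}$. Hence $\mu_r(\bm u)\ge\ell_m/4-1\ge\mu_r(m)/5$ for large $m$. The four steps together prove part (a).

For part (b), part (a) gives $M+1\le K\le3M+3$ with probability tending to one. As in Theorem \ref{th:erg}(b), the lower bound gives $\wh m\to\infty$ in probability. The upper bound controls $\wh\mu_{r+1}(\wh m)$, so Proposition \ref{prop:unif}(b) applies. Part (c) is immediate from part (a). $\Box$

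\section{Necessary and sufficient conditions}\label{sec:iff}

Let $\mathcal P$ be a class of panels satisfying Assumptions \ref{ass:erg} and \ref{ass:gap}. We call $\mathcal P$ \emph{estimable} if there are estimators $\wh C_{it}$, of any form, such that for every panel in $\mathcal P$ and every fixed $i$,
\[
\max_{1\le t\le T}\E[d(\wh C_{it},C_{it})]\to0\qquad\text{as }n,T\to\infty .
\]
No uniformity over $\mathcal P$ is required. The definition does ask for every path and for every date, including the last one, but this turns out to make no difference (see Appendix \ref{app:date} for a proof).

\begin{prop}\label{prop:date}
Suppose that along one path there are estimators such that $T^{-1}\sum_{t=1}^T\E[d(\wh C_{it},C_{it})]\to0$ for every panel in $\mathcal P$ and every fixed $i$. Then $\mathcal P$ is estimable.
\end{prop}

We describe prior information on the eigenvalues as follows. A \emph{specification} is a triple $(r,\bar M,s)$, where $r\ge1$ is an integer, $0<\bar M<\infty$, and $s$ is a positive non-decreasing sequence with $s_m\to\infty$ and $s_m/m\to0$. A panel satisfies it if
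\[
\sup_m\mu_{r+1}(m)\le\bar M\qquad\text{and}\qquad\mu_r(m)\ge s_m\ \text{ for all large }m.
\]
Every panel obeying Assumption \ref{ass:gap} satisfies some specification. A \emph{model} is any non-empty set $\mathcal S$ of specifications, and a panel belongs to the model if it satisfies at least one of them.

A set of specifications \emph{has a ceiling} if its values of $\bar M$ are bounded. It \emph{has a floor} if there is one positive non-decreasing sequence $b_m\to\infty$ such that each of its sequences $s$ satisfies $s_m\ge b_m$ for all large $m$. The empty set has both. We write $\mathcal S_{\le k}$ and $\mathcal S_{>k}$ for the specifications in $\mathcal S$ with $r\le k$ and with $r>k$. The following is our main result (see Appendix \ref{app:iff} for a proof).

\begin{theorem}\label{th:iff}
Let $\mathcal S$ be a model.
\begin{compactenum}[(a)]
\item The class of panels in the model that satisfy Assumption \ref{ass:erg} is estimable if and only if all specifications in $\mathcal S$ have the same $r$, and $\mathcal S$ has a ceiling or a floor.
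\item The class of panels in the model that satisfy Assumptions \ref{ass:erg} and \ref{ass:mix} is estimable if and only if
\begin{equation}\label{eq:sep}
\text{for every $k\ge1$, $\ \mathcal S_{\le k}$ has a ceiling or $\mathcal S_{>k}$ has a floor.}
\end{equation}
The same condition is necessary and sufficient for $r$ to be consistently estimable on this class. Both statements remain true if the class is restricted to serially independent panels.
\end{compactenum}
\end{theorem}

Table \ref{tab:sum} lists the leading cases, in each of which $\mathcal S$ contains all specifications compatible with what is known. Note that the set of all admissible sequences $s$ has no floor.

\begin{table}[t]
\centering
\caption{\textsc{Estimability of the common components}}\label{tab:sum}
\begin{tabular}{l|c|c}
\hline\hline
What is known & Ergodic panels & Mixing panels\\
\hline
Only that \eqref{eq:gap} holds & no & no\\
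$r$ & no & yes (R3)\\
A floor, a ceiling, or both & no & yes (R3, with $r$ estimated)\\
$r$ and a floor & yes (R1) & yes\\
$r$ and a ceiling & yes (R2) & yes\\
\hline\hline
\end{tabular}
\end{table}

Theorem \ref{th:iff} has three main implications. First, the representation theorem alone does not deliver an estimator. The common components are identified by \eqref{eq:gap}, but they are not estimable under \eqref{eq:gap} only, even from serially independent data. Second, within these models a mixing rate never matters for the existence of a consistent estimator, since arbitrarily slow mixing and independence lead to the same condition. Third, the proof shows that, whenever any method works, PCA on a suitably chosen sub-panel is consistent in the sense of \eqref{eq:cons}, with $r$ found, if needed, by thresholding eigenvalues.

\section{Implications for inference}\label{sec:inf}

We claim no rate or limit distribution under Assumptions \ref{ass:erg} and \ref{ass:gap} alone. However, the protection given by Theorem \ref{th:erg} need not cost anything when the classical conditions hold. Let $\wh m^*:=n$ if $\wh\mu_{r+1}(n)\le n\min(n,T)^{-1/4}$, and otherwise choose $\wh m^*$ by R1 with $b_m=m$.

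\begin{prop}\label{prop:inf}
Under Assumptions \ref{ass:erg} and \ref{ass:gap}, with $r$ known and pervasive factors, the estimators based on $\wh m^*$ are almost surely consistent. If also $(nT)^{-1}\Vert\bm E_n\Vert^2=O_{\Pp}(\min(n,T)^{-1/2})$, then $\Pp(\wh m^*=n)\to1$.
\end{prop}

\paragraph{Proof.} Both branches in the definition of $\wh m^*$ meet the conditions of Proposition \ref{prop:unif}(b). The second claim follows from $\wh\mu_{r+1}(n)\le T^{-1}\Vert\bm E_n\Vert^2$. $\Box$\medskip

Assumptions C.2 and C.5 of \citet{Bai03} give $\E\Vert(nT)^{-1}\bm E_n\bm E_n'\Vert_F^2=O(n^{-1}+T^{-1})$, and hence the additional condition. Under the assumptions of that paper, its limit distributions and confidence intervals therefore apply unchanged to the estimators based on $\wh m^*$.

\appendix
\numberwithin{equation}{section}

\section{Proofs of main results}\label{app:main}

\subsection{Proof of Proposition \ref{prop:rep}}\label{app:rep}

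We work in $L^2$ at date $0$. For $m$ so large that $\mu_r(m)>M$, let $\Pi_m$ be the orthogonal projection on the span of the first $r$ population principal components of $\mbf x_{m0}$. For every $\bm w\in\mathbb R^m$,
\begin{equation}\label{eq:res}
\Vert(1-\Pi_m)\bm w'\mbf x_{m0}\Vert_{L^2}^2\le M\Vert\bm w\Vert^2 .
\end{equation}
A unit element of the range of $\Pi_m$ equals $\bm w'\mbf x_{m0}$ for some $\bm w$ with $\Vert\bm w\Vert^2\le1/\mu_r(m)$. Padding $\bm w$ with zeros, \eqref{eq:res} gives $\Vert(1-\Pi_n)\Pi_m\Vert^2\le M/\mu_r(m)$ for $n\ge m$. For orthogonal projections of equal finite rank, $\Vert(1-\Pi_n)\Pi_m\Vert=\Vert\Pi_n-\Pi_m\Vert$. So $\Pi_m$ converges in norm to an orthogonal projection $\Pi$ of rank $r$.

Let $\mbf F_0$ be an orthonormal basis of its range, $\bm\lambda_i:=\E[\mbf F_0x_{i0}]$, and $e_{i0}:=(1-\Pi)x_{i0}$. Passing to the limit in \eqref{eq:res} gives $\Vert\bm\Gamma^e_m\Vert\le M$. The bounds on $\ell_m$ follow from Weyl's inequality. The vector $(\bm\Lambda_m'\bm\Lambda_m)^{-1}\bm\Lambda_m'\mbf x_{m0}-\mbf F_0$ has mean square at most $rM/\ell_m$, so it tends to zero almost surely along a subsequence. Thus $\mbf F_0$ is a measurable function of $\mbf x_0$, and the same function defines $\mbf F_t$.

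Finally, in any decomposition of the stated kind, the span of the factors is the set of mean-square limits of sequences $\bm w_m'\mbf x_{mt}$ with $\Vert\bm w_m\Vert\to0$. This set depends on the panel only, and $C_{it}$ is the projection of $x_{it}$ on it. $\Box$

\subsection{Proof of Proposition \ref{prop:unif}}\label{app:unif}

For $k\ge0$, let $m_k$ be the first $m$ with $\ell_m\ge2^k$, and let $\bm W_k:=\bm\Lambda_{m_k}(\bm\Lambda_{m_k}'\bm\Lambda_{m_k})^{-1}$. Then $\Vert\bm W_k\Vert_F^2\le r2^{-k}$ and $\bm F=\bm X_{m_k}\bm W_k-\bm E_{m_k}\bm W_k$. Define
\[
Z_T(v):=\frac1T\sum_{t=1}^T\ \sum_{k:\,2^k>v/2}\Vert\bm W_k'\bm e_{m_kt}\Vert^2 .
\]
The inner sum is a fixed function of $\mbf x_t$, so it is stationary and ergodic. Its mean is at most $rM\sum_{k:\,2^k>v/2}2^{-k}\le4rM/v$.

Let $\ell_m\ge v$ and take $k$ with $2^k\le\ell_m<2^{k+1}$. Then $2^k>v/2$ and $m_k\le m$. Since $\bm X_{m_k}$ consists of columns of $\bm X_m$,
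\[
\Vert(\mbf I_T-\wh{\bm P}_m)\bm X_{m_k}\Vert^2\le\Vert(\mbf I_T-\wh{\bm P}_m)\bm X_m\Vert^2=T\,\wh\mu_{r+1}(m).
\]
Therefore $\Delta_m\le2r2^{-k}\wh\mu_{r+1}(m)+2T^{-1}\Vert\bm E_{m_k}\bm W_k\Vert_F^2$. As $2^{-k}<2/\ell_m$, this proves part (a).

For part (b), note that $\ell_m/\mu_r(m)\to1$. In the almost sure case, part (a) and the ergodic theorem give $\limsup\Delta_{\wh m}\le8rM/v$ for every integer $v$. So $\Delta_{\wh m}\to0$. In the other case the same holds in probability, by Markov's inequality.

Next, $\wh{\bm P}_{\wh m}\bm F=\wh{\bm F}\wh{\mbf H}'$. Hence $T^{-1}\bm F'\bm F-\wh{\mbf H}\wh{\mbf H}'$ is positive semidefinite with trace $\Delta_{\wh m}$, and $\wh{\mbf H}\wh{\mbf H}'\to\mbf I_r$. Moreover,
\begin{equation}\label{eq:FH}
\frac1T\sum_{t=1}^T\Vert\wh{\mbf F}_t-\wh{\mbf H}^{-1}\mbf F_t\Vert^2\le\Vert\wh{\mbf H}^{-1}\Vert^2\Delta_{\wh m}.
\end{equation}
For fixed $i$, the ergodic theorem gives $T^{-1}\sum_t\mbf F_te_{it}\to\mbf 0$ and $T^{-1}\sum_te_{it}^2\to\E[e_{it}^2]$. By \eqref{eq:FH} and the Cauchy--Schwarz inequality,
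\[
\wh{\bm\lambda}_i-\wh{\mbf H}'\bm\lambda_i=\frac1T\sum_{t=1}^T\wh{\mbf F}_te_{it}\to\mbf 0 .
\]
Finally, $T^{-1}\sum_t(\wh C_{it}-C_{it})^2\le2\Vert\wh{\bm\lambda}_i-\wh{\mbf H}'\bm\lambda_i\Vert^2+2\Vert\bm\lambda_i\Vert^2\Delta_{\wh m}\to0$. $\Box$

\subsection{Proof of Theorem \ref{th:neg}}\label{app:neg}

For part (a), let $\tau_i:=\max\{T:n_T\le i^2\}$, with $\tau_i:=1$ if the set is empty. By \eqref{eq:slow}, we can choose the memories in \eqref{eq:ex} so that $\beta_{it}$ is constant on $t=1,\ldots,\tau_i$ with probability at least $1-2^{-i}$. The panel is a stationary function of an i.i.d. sequence, hence ergodic, and it belongs to $\mathcal E_1$.

Every $i\ge n_T^{1/2}$ has $\tau_i\ge T$. So, with probability tending to one,
\[
\bm X_n=\bm F\mbf 1_n'+2\bm g\bm\xi'+\bm R,\qquad\xi_i:=\beta_{i1},\qquad\Vert\bm R\Vert_F^2\le16\,Tn^{1/2},
\]
where $\bm g:=(g_1\cdots g_T)'$. Since $n^{-1}\mbf 1_n'\bm\xi\to0$ in probability, the matrix $\bm B:=(nT)^{-1}\bm X_n\bm X_n'$ satisfies $\Vert\bm B-T^{-1}(\bm F\bm F'+4\bm g\bm g')\Vert=o_{\Pp}(1)$. Also $T^{-1}\bm F'\bm g=o_{\Pp}(1)$. It follows that $\mu_1(\bm B)\ge4+o_{\Pp}(1)$, while
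\[
\mu_1(\bm B)\,T^{-1}\bm F'\wh{\bm F}=T^{-1}\bm F'\bm B\wh{\bm F}=T^{-1}\bm F'\wh{\bm F}+o_{\Pp}(1).
\]
This proves part (a).

For part (b), let $x_{it}=\eta_{it}F_t+\beta_{it}g_t$. Here $\eta_{it}$ and $\beta_{it}$ are sign processes with memories $(K_i,L_i)$, and all processes are independent. Memory $\infty$ stands for a random sign that is constant over time. We start with $(K_1,L_1)=(\infty,1)$ and assign the memories in stages, keeping every $L_i$ finite.

Suppose that the first $m$ pairs are assigned. Take $T\ge m$ such that $(m,n_T]$ contains at least $m$ perfect squares. Provisionally, give $m$ of these squares the reversed pairs $(L_i,K_i)$, $i\le m$, and give all other indices in $(m,n_T]$ the pair $(\infty,\infty)$. Let $\bm X^*$ be $\bm X_{n_T}$ with each of the first $m$ columns exchanged with its reversed partner. Then $(\bm g,\bm F,\bm X^*)$ has the same law as $(\bm F,\bm g,\bm X_{n_T})$. By invariance of $\wh{\bm f}$, we get $\E[(\wh{\bm f}'\bm F)^2]=\E[(\wh{\bm f}'\bm g)^2]$. Since $(\wh{\bm f}'\bm F)^2+(\wh{\bm f}'\bm g)^2\le T(T+|\bm F'\bm g|)$,
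\[
\E[(T^{-1}\wh{\bm f}'\bm F)^2]\le\tfrac12(1+T^{-1/2}).
\]
Now replace each infinite second memory in the new pairs by a finite one. By \eqref{eq:slow}, this can be done while changing the expectation by at most $1/m$. Later stages do not affect the first $n_T$ series.

After infinitely many stages, $\liminf_T\E[(T^{-1}\wh{\bm f}'\bm F)^2]\le1/2$. By Fatou's lemma, the same inequality holds conditionally on some realization of the constant signs $\{\eta_{i1}:K_i=\infty\}$. Fix that realization. The resulting panel is ergodic. It has the single factor $F_t$, with $\lambda_i=\pm1$ if $K_i=\infty$ and $\lambda_i=0$ otherwise, and a diagonal $\bm\Gamma^e_m$. Only perfect squares can have $K_i<\infty$, so $\ell_m/m\to1$ and the panel belongs to $\mathcal E_1$. This proves part (b).

For part (c), suppose that $\wh r$ is consistent on $\mathcal E_1\cup\mathcal E_2$. In \eqref{eq:templ} take $\bm a_i=(1,0)'$ and $\bm c_i=(0,1)'$ for all $i$. With finite memories the panel is in $\mathcal E_1$. If it is frozen after any $m$, the later series have loadings $(1,\xi_i)'$, so it is in $\mathcal E_2$ for almost every $\bm\xi$. Start from $L_1=1$ and apply Lemma \ref{lem:mimic} repeatedly with $\psi_T:=\mathbb I(\wh r\ne2)$. This gives a panel in $\mathcal E_1$ for which $\limsup_T\Pp(\wh r=2)=1$, a contradiction. $\Box$

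\subsection{Proof of Proposition \ref{prop:date}}\label{app:date}

Fix $i$ and drop it from the notation. Write $\wh C^{(s)}_u$ for the given estimator of $C_u$ based on dates $1,\ldots,s$. We first build a real-time estimator that is consistent on average, and then use stationarity.

Enumerate the finitely supported rational vectors as $\bm v_1,\bm v_2,\ldots$, and let
\[
D(\bm v):=\E[d(\bm v'\mbf x_t,C_t)],\qquad\wh D_s(\bm v):=\frac1s\sum_{u=1}^sd(\bm v'\mbf x_u,\wh C^{(s)}_u).
\]
As $C_t$ is a mean-square limit of linear combinations of the series, $\inf_jD(\bm v_j)=0$. By the hypothesis, the triangle inequality, and ergodicity, $\wh D_s(\bm v_j)\to D(\bm v_j)$ in probability for each $j$.

Draw a new uniform number $\upsilon$ on $(0,1)$. Almost surely $D(\bm v_j)\ne\upsilon8^{-k}$ for all $j$ and $k$, and we condition on such a value. For $k\ge1$, let $\bm w_k$ be the first $\bm v_j$ with $D(\bm v_j)<\upsilon8^{-k}$. Let $\wh{\bm w}_{ks}$ be the first $\bm v_j$, $j\le s$, with $\wh D_s(\bm v_j)<\upsilon8^{-k}$, and zero if there is none. For each $k$, $\Pp(\wh{\bm w}_{ks}=\bm w_k)\to1$ as $s\to\infty$. Define
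\[
y_{ks}:=(\wh{\bm w}_{k+1,s}-\wh{\bm w}_{ks})'\mbf x_s,\qquad N_{ks}:=\#\{u\le s:|y_{ku}|>2^{-k}\},\qquad\bar y_{ks}:=y_{ks}\,\mathbb I(N_{ks}\le2^{-k}s).
\]
For fixed $k$, the ratio $N_{ks}/s$ converges in probability to
\[
\Pp\big(|(\bm w_{k+1}-\bm w_k)'\mbf x_t|>2^{-k}\big)\le2^k(8^{-k}+8^{-k-1})<2^{-k}.
\]
So $\Pp(\bar y_{ks}=y_{ks})\to1$. On the other hand, for all $k$ and $H$, at most $2^{-k}H$ dates $s\le H$ have $|\bar y_{ks}|>2^{-k}$, as is seen by considering the last such date. Hence, for every realization,
\begin{equation}\label{eq:budget}
\frac1H\sum_{s=1}^H\min(1,|\bar y_{ks}|)\le2^{1-k}.
\end{equation}

Let $\bar C_s:=\wh{\bm w}_{1s}'\mbf x_s+\sum_{k=1}^s\bar y_{ks}$, which uses finitely many series at dates $1,\ldots,s$. For any fixed $k_0$, we have $\bar C_s=\bm w_{k_0}'\mbf x_s+\sum_{k=k_0}^s\bar y_{ks}$ with probability tending to one. By \eqref{eq:budget},
\[
\limsup_{H\to\infty}\frac1H\sum_{s=1}^H\E[d(\bar C_s,C_s)]\le8^{-k_0}+2^{2-k_0}.
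\]
The limit is therefore zero, and it remains zero after integrating over $\upsilon$.

Given $n$ and $T$, let $H$ be the largest integer not exceeding $T/2$ such that $\bar C_1,\ldots,\bar C_H$ use only the first $n$ series. Then $H\to\infty$ as $n,T\to\infty$. For $t\ge H$ and $s\le H$, apply the rule $\bar C_s$ to the dates $t-s+1,\ldots,t$. By stationarity, this estimates $C_t$ with risk $\E[d(\bar C_s,C_s)]$. Take the median of these $H$ estimates. At least half of them are no closer to $C_t$ than the median is. So its risk is at most $2H^{-1}\sum_{s\le H}\E[d(\bar C_s,C_s)]$, which vanishes and does not depend on $t$.

For $t<H$, use the windows $t,\ldots,t+s-1$ and run the same construction backwards in time. The given estimator is still applied to each window in chronological order, so its risk is unchanged, and the ergodic theorem holds in both directions. $\Box$

\subsection{Proof of Theorem \ref{th:iff}}\label{app:iff}

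\paragraph{Sufficiency.} By bounded convergence and Proposition \ref{prop:date}, it is enough to obtain \eqref{eq:cons} in probability. In part (a), use Theorem \ref{th:erg}(a) if there is a floor and Theorem \ref{th:erg}(b) if there is a ceiling.

In part (b), define thresholds $\theta^{(k)}_m$ as follows. If the values of $\bar M$ in $\mathcal S_{\le k}$ are bounded by $B_k\ge0$, let $\theta^{(k)}_m:=3B_k+1$. Otherwise let $\theta^{(k)}_m:=b^{(k)}_m/6$, where $b^{(k)}$ is a floor of $\mathcal S_{>k}$. Set
\[
\wh r:=\min\{k\ge1:\mu_{k+1}(\wt{\bm\Gamma})\le\theta^{(k)}_{\wt m}\}.
\]
Suppose the panel satisfies $(r,\bar M,s)\in\mathcal S$. By Theorem \ref{th:mix}(a), with probability tending to one, for both kinds of threshold,
\[
\mu_{k+1}(\wt{\bm\Gamma})\ge s_{\wt m}/5>\theta^{(k)}_{\wt m}\ \text{ for all }k<r,\qquad\mu_{r+1}(\wt{\bm\Gamma})\le3M+1\le\theta^{(r)}_{\wt m}.
\]
So $\Pp(\wh r=r)\to1$, and Theorem \ref{th:mix}(b) applies with $\wh r$ in place of $r$.

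\paragraph{Necessity of a single $r$ in part (a).} From now on, suppose that consistent estimators exist, and take the path $n_T=T$. We use the panels \eqref{eq:templ}. Let $\bm u_j$ be the $j$th unit vector, and let $[i]_q\in\{1,\ldots,q\}$ be the residue of $i$ modulo $q$. Note that pervasive factors satisfy the lower bound in any specification, because $s_m/m\to0$.

Suppose that $\mathcal S$ contains $(r,\bar M,s)$ and $(r',\bar M',s')$ with $r<r'$. Let $c:=\min(\bar M,\bar M')^{1/2}$, and let $\mbf G_t$ have dimension $r'$. Take $(\bm a_1,\bm c_1)=(c\bm u_{r'},\mbf 0)$. For $i\ge2$ and $j=[i]_{r'}$, take
\[
(\bm a_i,\bm c_i)=(\bm u_j,\mbf 0)\ \text{ if }j\le r,\qquad(\bm a_i,\bm c_i)=(\mbf 0,c\bm u_j)\ \text{ if }j>r.
\]
With finite memories, the panel has the $r$ pervasive factors $G_{1t},\ldots,G_{rt}$, with $M\le c^2$ and $C_{1t}=0$. If it is frozen after any $m$, it has $r'$ pervasive factors, with $M\le c^2$ and $C_{1t}=x_{1t}$. All these panels belong to the model.

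Apply Lemma \ref{lem:mimic} repeatedly with $\psi_T:=T^{-1}\sum_td(\wh C_{1t},x_{1t})$. This gives a panel with finite memories for which $\liminf_T\E[\psi_T]=0$. For that panel $d(x_{1t},C_{1t})=\min(1,c)$, which contradicts consistency.

\paragraph{Necessity of a ceiling or a floor.} We treat both parts together. In part (a), suppose that all specifications share the same $r$ and that $\mathcal S$ has neither a ceiling nor a floor. In part (b), suppose that \eqref{eq:sep} fails for some $k$. By Lemma \ref{lem:floor}, there are integers $r_0,r_1$ and a number $c>0$ such that:
\begin{compactenum}[(i)]
\item $\bar M$ is unbounded over the specifications in $\mathcal S$ with $r=r_0$;
\item the set $\mathcal S'$ of specifications in $\mathcal S$ with $r=r_1$ and $\bar M\ge c^2$ has no floor.
\end{compactenum}
Here $r_0=r_1=r$ in part (a), and $r_0\le k<r_1$ in part (b).

Let $\mbf G_t$ have dimension $2r$ in part (a) and $r_1$ in part (b). Call series $i$ \emph{active} if $(\bm a_i,\bm c_i)=(\bm u_{[i]_{r_1}},\mbf 0)$. Call it \emph{idle} if
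\[
(\bm a_i,\bm c_i)=(\mbf 0,c\bm u_{r+[i]_r})\ \text{ in part (a)},\qquad(\bm a_i,\bm c_i)=(\bm u_{1+[i]_{r_0}},\mbf 0)\ \text{ in part (b)}.
\]
In part (b) all the resulting panels are serially independent. Series 1 is always active, so $x_{1t}=G_{1t}$.

Suppose that all series after $m$ are idle and frozen. Then there are $r_0$ pervasive factors, all uncorrelated with $G_{1t}$, and only the first $m$ series can have an idiosyncratic component. By (i), the panel belongs to the model, and $C_{1t}=0$. So Lemma \ref{lem:mimic} applies with $\psi_T:=T^{-1}\sum_td(\wh C_{1t},0)$. To any list of $m$ active or idle series it attaches a finite \emph{idle stretch}, after which $\E[\psi_T]\le2/m$ for some $T\ge m$, however the panel continues. Fix one such stretch for each list.

Consider the lists obtained from series 1 by repeatedly appending either one active series or the attached idle stretch. There are finitely many of each length. Let $\phi(m)$ be twice the largest index at which an idle stretch attached to such a list of length at most $m$ ends. Then $\phi$ is non-decreasing and $m<\phi(m)<\infty$. Some specification in $\mathcal S'$ satisfies
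\begin{equation}\label{eq:pause}
s_{\phi(m)}\le\sqrt m\qquad\text{for infinitely many }m.
\end{equation}
Otherwise $b_n:=(\max\{m:\phi(m)\le n\})^{1/2}$, set to $1$ when the set is empty, would be a floor of $\mathcal S'$.

Fix this specification and build a panel as follows. From the current length $N$, append active series until the length $m$ is at least $2N$ and satisfies the inequality in \eqref{eq:pause}. Then append the attached idle stretch, which ends at some $N'\le\phi(m)/2$, and repeat. The panel has the factors $G_{1t},\ldots,G_{r_1t}$, with $M\le c^2$ and $C_{1t}=G_{1t}$.

It remains to check the lower bound on $\mu_{r_1}(n)$. This eigenvalue is at least the smallest number of active series, among the first $n$, in a residue class modulo $r_1$. So, at all sufficiently late stages,
\begin{align*}
\mu_{r_1}(n)&\ge\frac n{2r_1}-1\ge s_n&&\text{for }2N\le n\le m,\\
\mu_{r_1}(n)&\ge\frac m{2r_1}-1\ge\sqrt m\ge s_{\phi(m)}\ge s_n&&\text{for }m\le n\le2N'.
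\end{align*}
These ranges cover all large $n$, so the panel belongs to the model. Yet $\liminf_T\E[\psi_T]=0$ while $d(C_{1t},0)=1$, which contradicts consistency.

In part (b), the same construction with $\psi_T:=\mathbb I(\wh r\ne r_0)$ rules out a consistent estimator of the number of factors. $\Box$

\section{Auxiliary results}\label{app:aux}

Let $\mbf G_t$ be i.i.d. vectors of independent random signs. Let $\beta_{it}$, $i\in\mathbb N$, be sign processes with finite memories $L_i$, independent of each other and of $\{\mbf G_t\}$. Given deterministic vectors $\bm a_i$ and $\bm c_i$, consider
\begin{equation}\label{eq:templ}
x_{it}=(\bm a_i+\beta_{it}\bm c_i)'\mbf G_t,\qquad\text{so that}\qquad\E[x_{it}x_{jt}]=\bm a_i'\bm a_j+\mathbb I(i=j)\Vert\bm c_i\Vert^2 .
\end{equation}
The memory $L_i$ is irrelevant when $\bm c_i=\mbf 0$. We say that the panel is \emph{frozen after $m$}, with signs $\bm\xi=(\xi_i)_{i>m}$, if $\beta_{it}$ is replaced by the constant $\xi_i\in\{-1,1\}$ for all $i>m$. Frozen or not, it is a stationary function of an i.i.d. sequence and satisfies Assumption \ref{ass:erg}. The words ``almost every $\bm\xi$'' refer to independent random signs.

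\begin{lem}\label{lem:mimic}
Let $n_T$ be a path and let $\psi_T\in[0,1]$ be a statistic of the $T\times n_T$ sample. Fix all the vectors $(\bm a_i,\bm c_i)$ and the memories $L_1,\ldots,L_m$. Suppose that, for almost every $\bm\xi$, $\E[\psi_T]\to0$ for the panel frozen after $m$ with signs $\bm\xi$. Then there are $T\ge m$, with $n_T>m$, and a finite $L$ such that $\E[\psi_T]\le2/m$ for the panel \eqref{eq:templ} with $L_i=L$ for $m<i\le n_T$. This bound does not depend on the series after $n_T$.
\end{lem}

\noindent\textbf{Proof.} By dominated convergence, there is $T\ge m$ with $n_T>m$ for which the expectation of $\psi_T$ for the frozen panel, averaged over $\bm\xi$, is at most $1/m$. In the panel with memory $L$, put $\xi_i:=\beta_{i1}$ for $m<i\le n_T$. These are independent random signs, independent of $\{\mbf G_t\}$ and of the first $m$ sign processes. By \eqref{eq:slow}, the sample differs from the frozen sample with these signs with probability at most $n_TT\pi^{-1}\arccos(1-1/L)$. This is at most $1/m$ for large $L$. $\Box$

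\begin{lem}\label{lem:floor}
A countable union of sets of specifications, each having a floor, has a floor.
\end{lem}

\noindent\textbf{Proof.} Let $b^{(1)},b^{(2)},\ldots$ be the floors. Choose $N_1<N_2<\cdots$ such that $b^{(j)}_{N_k}\ge k$ for all $j\le k$. Let $b_m:=k$ for $N_k\le m<N_{k+1}$, and $b_m:=1$ for $m<N_1$. Then $b_m\to\infty$, and $b_m\le b^{(j)}_m$ for all $m\ge N_j$. $\Box$

\end{document}
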